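# On the Exact Power of the Local-Ratio Technique and the Primal-Dual Schema over Finite-Domain Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing unary penalties subject to lists and to constraints from a fixed finite language over a finite domain. For every such language we determine the best ratio that the local-ratio technique, or the primal-dual schema, can certify with non-negative weights. If this ratio is bounded, then it is an integer, it is characterized by one polymorphism, and a single polynomial-time algorithm attains it. Otherwise it grows linearly with the number of variables. We also characterize the ratio that can be certified with negative weights and no reverse deletion. For maximization, we show that effective weight functions exist in all states either with ratio 1 or with no constant ratio. One application is a 2-approximation algorithm for all languages preserved by the dual discriminator, improving the ratio $|D|$ of DeHaan, Huang, and Lee on a domain $D$.

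## 1 Introduction

The *primal-dual schema* for approximation and the *local-ratio technique* both began with vertex cover algorithms of Bar-Yehuda and Even [3, 4]. General frameworks followed, by Goemans and Williamson [11] and Bertsimas and Teo [7] for the first approach, and by Bar-Yehuda [2] for the second. Bar-Noy et al. [1] applied both approaches to maximization.

Bar-Yehuda and Rawitz [5] proved that the frameworks are equivalent. In either one, an $r$-approximation algorithm amounts to a supply of *$r$-effective* weight functions. They also admitted negative weights and non-linear constraints, and their examples include minimum 2SAT and minimum $s,t$-cut. This leaves a basic question: for a given kind of constraints, what is the best possible $r$? Borodin, Cashman, and Magen [8] proved lower bounds for several individual problems in a related model.

We study this question for *minimum cost constraint satisfaction*, where every value of every variable has a penalty and the constraints come from a fixed language $\Gamma$ over a finite domain $D$. Khanna et al. [18] classified the approximability of Boolean problems of this type, and Takhanov [22] determined when the optimum can be found in polynomial time. DeHaan, Huang, and Lee [10] gave a $|D|$-approximation algorithm for languages preserved by the dual discriminator. Kozik and Živný [20] obtained a dichotomy for constant-factor approximability of languages with a conservative majority polymorphism.

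We answer the question for every finite language. We define an algebraic parameter $\kappa(\Gamma)\in\{1,2,\ldots,\infty\}$ and prove that non-negative weights can certify ratio $r$ on all instances exactly when $r\ge\kappa(\Gamma)$. When $\kappa(\Gamma)$ is finite, it is attained in polynomial time by 0/1 weights, with no reverse deletion. Thus, in the worst case over a language, neither unequal weights nor reverse deletion give any advantage, and a ratio such as $3/2$ is never the best one. When $\kappa(\Gamma)$ is infinite, the ratio is linear in the number of variables. The parameter is computable. For languages in which variables can share a penalty, it is also the threshold of polynomial-time approximability, assuming the Unique Games Conjecture.

We then treat negative weights, used without reverse deletion. We characterize the ratio they can certify, and show that their worst-case advantage disappears when auxiliary variables may be hidden from the weight function. Finally, for maximization we show that a constant ratio is available in every state only if $\kappa(\Gamma)=1$, in which case ratio 1 is available.

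Two limits should be stated. Apart from Theorem 4, our lower bounds concern what the frameworks can certify, and they are not hardness results. They also concern all instances of a language, so they do not cover global constraints such as acyclicity, or restricted families of instances such as interval scheduling.

## 2 Definitions

A *language* $\Gamma$ is a finite set of relations over a finite set $D$. An *instance* consists of a non-empty set $V$ of variables, constraints that apply relations of $\Gamma$ to tuples of variables, and a *list* of permitted values for each variable. Lists are equivalent to infinite penalties. We consider only instances that have a solution.

A *label* is an element of $E=V\times D$. We identify a solution with its set of $|V|$ labels, and a set of labels with its incidence vector. Given a penalty vector $p\in\mathbb R_{\ge0}^E$, we seek a solution $s$ minimizing $p\cdot s$.

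This is a covering problem, in which a set of labels is *feasible* if it contains a solution. A *completion* of $z\subseteq E$ is a set $X\subseteq E\setminus z$ such that $X\cup z$ is feasible. A set of labels is *blocking* if it meets every solution. Thus $z$ is infeasible if and only if $E\setminus z$ is blocking. The words minimal and maximal always refer to inclusion.

**Definition 1 ([5]).** Let $r\ge1$. A vector $\delta\in\mathbb R^E$ is *$r$-effective for $z$* if it vanishes on $z$ and there is a number $\beta$, its *witness*, such that $\beta\le\delta\cdot X\le r\beta$ for every minimal completion $X$ of $z$.

**Definition 2.** An *$r$-run* starts with the vector $p$ and with $z=\emptyset$. In each step it subtracts from $p$ a vector $\delta\le p$ that is $r$-effective for $z$, and it may then add labels of zero penalty to $z$. After finitely many steps, the labels of zero penalty must form a feasible set. The run is *non-negative* if every $\delta$ is non-negative, and *plain* if $z$ stays empty.

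Every terminating execution of the generic local-ratio algorithms of [5] gives a run. Their algorithm without reverse deletion gives plain runs. By the equivalence proved there, the same holds for the generic primal-dual algorithms. We place no limit on the computation needed to find a run.

A *polymorphism* of $\Gamma$ is an operation on $D$ which, applied coordinatewise to tuples of a relation of $\Gamma$, returns a tuple of that relation. It is *conservative* if it always returns one of its arguments. A conservative polymorphism, applied to solutions of an instance, returns a solution.

**Definition 3.** Let $k\ge1$. A *$k$-guard* is a conservative polymorphism $f(x_0,\ldots,x_k,y)$ that returns the value $y$ only if this value occurs at least twice among $x_0,\ldots,x_k$. We let $\kappa(\Gamma)$ be the least $k$ for which $\Gamma$ has a $k$-guard, or $\infty$ if there is none.

Adding a dummy argument turns a $k$-guard into a $(k+1)$-guard.

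We use the *indicator instance* $J_n$ of Jeavons, Cohen, and Gyssens [15]. Its variables are the tuples in $D^n$, and the list of a tuple is its set of entries. For every $R\in\Gamma$ and every matrix with $n$ rows from $R$, it has the constraint $R$ on the columns of the matrix. Its solutions are exactly the $n$-ary conservative polymorphisms.

## 3 Local-Ratio

Let $C$ be a minimal blocking set. For every $e\in C$ there is a solution that meets $C$ in $e$ alone. We call it a *private solution* of $e$.

**Lemma 1.** *If $\Gamma$ has a $k$-guard, then every solution meets every minimal blocking set in at most $k$ labels.*

*Proof.* Suppose a solution $t$ contains distinct labels $e_0,\ldots,e_k$ of a minimal blocking set $C$. Let $s_0,\ldots,s_k$ be private solutions of these labels, let $f$ be a $k$-guard, and let $u=f(s_0,\ldots,s_k,t)$.

Take any $(v,a)\in C$. The value $a$ occurs at most once among $s_0(v),\ldots,s_k(v)$. If $t(v)=a$, then $u(v)\ne a$ by Definition 3. If $t(v)\ne a$, then $(v,a)$ is none of the $e_i$. In this case no argument equals $a$, and again $u(v)\ne a$. Hence the solution $u$ avoids $C$, a contradiction. ∎

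**Lemma 2.** *If $\Gamma$ has a $k$-guard, then we can decide in polynomial time whether a set of labels contains a solution, and find one if it does.*

*Proof.* We extend Pixley's construction of a majority operation [21]. For a $k$-guard $f$, put
$$g(\bar x,y)=f(\bar x,f(\bar x,y)).$$
Suppose one argument of $g$ equals $b$ and all the others equal $a\ne b$. If the exceptional argument is $y$, both applications of $f$ return $a$. Otherwise $y=a$. If the inner application returns $a$, so does the outer one. If it returns $b$, the outer one cannot return $b$, which occurs only once in $\bar x$.

Thus $g$ always returns $a$, so it is a conservative near-unanimity polymorphism. Constraints preserved by a fixed near-unanimity operation can be solved in polynomial time [14], and $g$ preserves all lists. ∎

Our algorithm is the classical hitting set algorithm [3, 11], applied to minimal blocking sets.

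**Algorithm LRblock$(p)$**

1. If the labels of zero penalty contain a solution, return it.
2. Find a minimal blocking set $C\subseteq\{e:p_e>0\}$.
3. $\epsilon\leftarrow\min_{e\in C}p_e$.
4. Return LRblock$(p-\epsilon C)$.

**Theorem 1.** *If $\Gamma$ has a $k$-guard, then Algorithm LRblock runs in polynomial time, performs a non-negative plain $k$-run, and returns a $k$-approximate solution.*

*Proof.* In Step 2 we start with all labels of positive penalty and discard them one at a time, as long as the set stays blocking. Lemma 2 provides the test. Each call creates a new zero, so the depth of the recursion is at most $|E|$.

By Lemma 1, every solution has weight between $\epsilon$ and $k\epsilon$ under $\epsilon C$. If $\epsilon_1,\epsilon_2,\ldots$ are the amounts subtracted, then every solution has penalty at least $\sum_i\epsilon_i$, and the output has penalty at most $k\sum_i\epsilon_i$. ∎

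In primal-dual terms, the $\epsilon_i$ form a feasible dual solution for the relaxation with an inequality $\sum_{e\in C}x_e\ge1$ for each blocking set $C$. This relaxation therefore has integrality gap at most $\kappa(\Gamma)$.

## 4 Lower Bounds

We first show that Lemma 1 has a converse.

**Lemma 3.** *If $\Gamma$ has no $k$-guard, then some instance has a minimal blocking set $C$ with $|C|\ge k+1$ and a solution $t\supseteq C$.*

*Proof.* In $J_{k+2}$, let $C_0$ consist of the labels $((\bar x,y),y)$ such that $y$ occurs at most once in $\bar x$. A solution avoiding $C_0$ would be a $k$-guard. Hence $C_0$ contains a minimal blocking set $C$.

Each of the $k+1$ projections $(\bar x,y)\mapsto x_i$ is a solution, so it meets $C$. No label of $C_0$ belongs to two of them, so $|C|\ge k+1$. The projection $(\bar x,y)\mapsto y$ contains all of $C_0$. ∎

Lemma 3 defeats only one weight function, and reverse deletion could discard most of $t$. We overcome both difficulties by gluing many copies of the instance. The gluing follows the idea of long-code constructions, with the solutions $\tau_\ell$ below in the role of dictators.

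**Lemma 4.** *Suppose $\Gamma$ has no $k$-guard. Then there is an integer $m\ge k+1$ with the following property. For every $N\ge2m$ there are an instance, a set $W$ of its variables, a set $K$ consisting of one label of each variable in $W$, and solutions $\sigma_1,\ldots,\sigma_m,\tau_1,\ldots,\tau_N$ such that:*

1. *$K$ is blocking.*
2. *If $s$ is one of these solutions, then no solution $s'$ satisfies $s'\cap K\subsetneq s\cap K$.*
3. *Every label of $K$ belongs to exactly one $\sigma_i$ and to exactly $N-m+1$ of the $\tau_\ell$.*
4. *Every label of $K'=(W\times D)\setminus K$ belongs to equally many $\sigma_i$ and $\tau_\ell$.*

*Proof.* Take the instance of Lemma 3 and write $C=\{e_1,\ldots,e_m\}$, where $e_j=(v_j,a_j)$. The variables $v_j$ are distinct because $C\subseteq t$. Let $s_j$ be a private solution of $e_j$.

Make a copy of the instance for every injection $\pi:[m]\to[N]$. For $\ell\in[N]$ define a solution of this copy by
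$$c^\pi_\ell=\begin{cases}s_i&\text{if }\ell=\pi(i),\\ t&\text{if }\ell\text{ is not in the image of }\pi.\end{cases}$$
Associate with the copy of $v_j$ the word
$$w^\pi_j=(c^\pi_1(v_j),\ldots,c^\pi_N(v_j)).$$
This word differs from $a_j$ exactly at the $m-1$ positions $\pi(i)$ with $i\ne j$. In particular, it does not depend on $\pi(j)$.

For each $j$, identify the copies of $v_j$ that have the same word $w$, and call the resulting variable $(j,w)$. Let $W$ be the set of these variables, and let $K$ consist of the labels $((j,w),a_j)$. Every solution meets every copy of $C$, which proves (1).

Let $\sigma_i$ equal $s_i$ on every copy, and let $\tau_\ell$ equal $c^\pi_\ell$ on copy $\pi$. Both are well defined: they give $(j,w)$ the values $s_i(v_j)$ and $w_\ell$, respectively. Properties (3) and (4) follow from the description of the words.

For (2) it suffices to find, for each $e\in s\cap K$, a copy of $C$ that meets $s$ in $e$ alone. Indeed, a solution $s'$ with $s'\cap K\subseteq s\cap K$ meets that copy, and so it contains $e$.

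If $s=\sigma_i$, any copy of $C$ containing $e$ will do. Now let $s=\tau_\ell$ and $e=((j,w),a_j)$, so that $w_\ell=a_j$. Choose $\pi$ with $w^\pi_j=w$. Then $\ell\ne\pi(i)$ for all $i\ne j$. We may therefore redefine $\pi(j)=\ell$, and this does not change the word. On the resulting copy $\tau_\ell$ equals $s_j$, as required. ∎

Let $\sigma$ and $\tau$ be the averages of the $\sigma_i$ and of the $\tau_\ell$, and let $\lambda=m(N-m+1)/N$. Then
$$\tau=\lambda\sigma\ \text{ on }K,\qquad \tau=\frac mN\,\sigma\le\lambda\sigma\ \text{ on }K',\qquad \lim_{N\to\infty}\lambda=m.\tag{1}$$

The next lemma turns two such averages into a bound on runs.

**Lemma 5.** *Let $K$ be blocking. Let $u$ and $v$ be convex combinations of minimal completions of $E\setminus K$, such that $u\ge\lambda v$ and $u$ is positive on $K$. If $r<\lambda$, then there is no non-negative $r$-run for the penalty vector $p=K$.*

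*Proof.* Put $Z=E\setminus K$. Since $Z$ is infeasible, a run must subtract a non-zero vector. Let $\delta$ be the first one. It vanishes on $Z$, and it is $r$-effective, with some witness $\beta$, for a set $z\subseteq Z$.

Let $X$ be a minimal completion of $Z$. The set $X\cup(Z\setminus z)$ contains a minimal completion $X'$ of $z$. As $X'\setminus Z$ is a completion of $Z$, it equals $X$. Hence $\delta\cdot X=\delta\cdot X'\in[\beta,r\beta]$. Averaging gives
$$\lambda\beta\le\lambda\,\delta\cdot v\le\delta\cdot u\le r\beta.$$
Since $\delta\cdot u>0$, we have $\beta>0$, and so $\lambda\le r$. ∎

## 5 Equivalence

Given an instance and a non-empty set $W$ of its variables, its *projection* on $W$ is the problem with labels $W\times D$ whose solutions are the restrictions of solutions to $W$. The remaining variables are hidden and carry neither penalties nor weights.

**Theorem 2.** *For every language $\Gamma$ and every real $r\ge1$, the following are equivalent.*

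- *(a) $\kappa(\Gamma)\le r$.*
- *(b) In every instance, every solution meets every minimal blocking set in at most $r$ labels.*
- *(c) In every instance, every infeasible set $z$ has an $r$-effective vector with a positive witness. Negative entries are allowed.*
- *(d) Every instance has a non-negative $r$-run for every penalty vector.*
- *(e) Every projection of every instance has a plain $r$-run for every penalty vector. Negative entries are allowed.*

*Proof.* Lemma 1 shows that (a) implies (b). Assume (b). A minimal completion of $z$ has the form $s\setminus z$ for a solution $s$. Hence a minimal blocking subset of $E\setminus z$ is $r$-effective with witness 1, which gives (c). Algorithm LRblock gives (d). It also gives (e), when the hidden labels are assigned penalty zero.

Now suppose that (a) fails. Apply Lemma 4 with $k=\lfloor r\rfloor$. Since $m>r$, we can choose $N$ so that $\lambda>r$. By Lemma 4(2), all the sets $\sigma_i\cap K$ and $\tau_\ell\cap K$ are minimal completions of $E\setminus K$.

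If $\delta$ is $r$-effective for $E\setminus K$ with witness $\beta>0$, then (1) gives
$$\lambda\beta\le\lambda\,\delta\cdot\sigma=\delta\cdot\tau\le r\beta.$$
This is impossible, so (c) fails. Lemma 5, applied to the restrictions of $\tau$ and $\sigma$ to $K$, shows that (d) fails.

Finally, suppose the projection on $W$ has a plain $r$-run for $p=K$. Let $\delta$ be the sum of its weight vectors and $\beta$ the sum of their witnesses. Then $\delta\le p$, and every solution has weight in $[\beta,r\beta]$. Some solution $s$ has zero penalty at the end, so $\delta\cdot s=p\cdot s>0$. Hence $\beta>0$. Since $\delta\le0$ on $K'$, (1) gives $\delta\cdot\tau\ge\lambda\,\delta\cdot\sigma$. Again $\lambda\beta\le r\beta$, a contradiction. So (e) fails. ∎

When $\kappa(\Gamma)=\infty$, Theorem 2 excludes every constant ratio. To obtain a linear bound we use the theorem that Jónsson absorption implies absorption for finite languages (Barto and Bulín [6], together with [17]). We state it for $\Gamma$ extended by all unary relations.

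**Absorption Theorem.** *Let $\emptyset\ne B\subseteq D$. Suppose there are ternary conservative polymorphisms $d_0,\ldots,d_q$ with the following properties:*

- *$d_0(x,y,z)=x$ and $d_q(x,y,z)=z$;*
- *$d_i(B,D,B)\subseteq B$ for all $i$;*
- *any two consecutive operations agree on all triples $(x,x,y)$, or agree on all triples $(x,y,y)$.*

*Then some conservative polymorphism returns a value in $B$ whenever at most one of its arguments lies outside $B$.*

**Theorem 3.** *The value $\kappa(\Gamma)$ is computable from $\Gamma$. If it is infinite, then there is $\gamma>0$ such that, for arbitrarily large $n$, some instance with $n$ variables and 0/1 penalties has no non-negative $r$-run with $r<\gamma n$.*

*Proof.* We may assume $|D|\ge2$. Fix $c\in D$ and put $B=D\setminus\{c\}$. In $J_3$, call the labels $((b,c,b'),c)$ with $b,b'\in B$ *marked*. A solution $h$ of $J_3$ satisfies $h(B,D,B)\subseteq B$ exactly when it has no marked label. Call the binary operations $h(x,x,y)$ and $h(x,y,y)$ its *tail* and *head*.

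For a set $M$ of marked labels, let $G_M$ be the following undirected graph on the binary conservative polymorphisms. It joins the tail and the head of every $h$ whose marked labels lie in $M$. Note that $(x,y,z)\mapsto g(x,z)$ has no marked label and has tail and head $g$.

*Case 1: for every $c$, the two projections are connected in $G_\emptyset$.* Along a connecting path, list alternately the operations $g(x,z)$ of its vertices and the operations $h$ of its edges. This sequence satisfies the hypothesis of the Absorption Theorem. Let $f_c$ be the resulting polymorphism, of arity $n_c$.

A minimal blocking set $C$ has fewer than $n_c$ labels with value $c$. Otherwise, apply $f_c$ to private solutions of $n_c$ such labels. The result avoids the labels of $C$ with value $c$ by the choice of $f_c$, and it avoids the others by conservativity. Thus $|C|<\sum_c n_c$, and $\kappa(\Gamma)$ is finite by Lemma 3.

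*Case 2: for some $c$, the two projections are not connected in $G_\emptyset$.* They are adjacent when all marked labels are allowed, because of $h(x,y,z)=y$. Add the marked labels one at a time. We obtain a set $M$, a marked label $e\notin M$, and an operation $h$ with marked labels in $M\cup\{e\}$, whose tail $g$ and head $g'$ lie in different components of $G_M$.

Given a digraph with a source $s$ and a sink $t$, build an instance as follows.

- Each vertex has a variable for every pair $(x,y)$ with $x\ne y$. Together they hold the table of a binary operation.
- Each arc has a copy of $J_3$, whose tail and head variables are identified with the tables at its two ends. Marked labels belong to variables private to the arc.
- Lists fix the tables of $s$ and $t$ to $g$ and $g'$, and exclude the marked labels outside $M\cup\{e\}$.

Let $K$ be the set of copies of $e$, and identify it with the set of arcs. By the choice of $g$ and $g'$, every solution uses $e$ somewhere on each undirected $s,t$-path.

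Conversely, let $S$ contain $s$ but not $t$, and suppose no arc enters $S$. Assign $g$ to the vertices of $S$ and $g'$ to the others. Use $h$ on the arcs leaving $S$, and $g(x,z)$ or $g'(x,z)$ on the remaining arcs. This shows that the arcs leaving $S$ form a completion of $E\setminus K$. The completion is minimal if both $S$ and its complement induce weakly connected subgraphs.

Now take $L$ layers of two vertices each. Add arcs from $s$ to the first layer and from the last layer to $t$. For each pair $a,b$ in consecutive layers, add a new vertex $o_{ab}$ and the arcs $a\to o_{ab}$ and $b\to o_{ab}$. For a set $A$ of layer vertices put
$$S(A)=\{s\}\cup A\cup\{o_{ab}:a,b\in A\}.$$
No arc enters $S(A)$. We consider two distributions.

- Let $A$ be the union of the first $i$ layers, with $i$ uniform in $\{0,\ldots,L\}$. Each arc is cut with probability at most $1/(L+1)$.
- Let $A$ contain one vertex of each layer, chosen uniformly and independently. Each arc is cut with probability at least $1/4$.

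In both distributions the two sides are always weakly connected. By Lemma 5 there is no non-negative $r$-run with $r<(L+1)/4$. The instance has $\Theta(L)$ variables, and Theorem 2 shows that $\kappa(\Gamma)=\infty$.

The graphs $G_\emptyset$ are finite and computable, so we can decide which case holds. In Case 1 we find $\kappa(\Gamma)$ by trying $k=1,2,\ldots$. ∎

The linear order is exact, since Algorithm LRblock always performs an $n$-run.

Next we show that the algorithm is optimal among all polynomial-time algorithms when several variables can trigger a common penalty.

**Theorem 4.** *Suppose $0,1\in D$ and, for every $a\in D$, the language $\Gamma$ contains*
$$F_a=\{(x,y)\in D\times\{0,1\}: x=a\Rightarrow y=1\}.$$
*Assuming the Unique Games Conjecture, it is NP-hard to achieve any constant ratio $r$ with $1\le r<\kappa(\Gamma)$.*

*Proof.* Put $m=\lfloor r\rfloor+1$. Lemma 3 gives an instance with a minimal blocking set of at least $m$ labels. Exclude all but $m$ of them by lists. The remaining labels $(v_1,a_1),\ldots,(v_m,a_m)$ form a minimal blocking set of the new instance.

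Given an $m$-uniform hypergraph, create a variable with list $\{0,1\}$ for each vertex, with penalty 1 for the value 1. For each hyperedge $\{y_1,\ldots,y_m\}$, add a copy of the instance, with zero penalties, and the constraints $F_{a_i}(v_i,y_i)$.

In every solution, the vertices with value 1 form a vertex cover. Every vertex cover extends to a solution by means of the private solutions. Under the conjecture, vertex cover in $m$-uniform hypergraphs is NP-hard to approximate within any constant below $m$ [19]. ∎

## 6 Negative Weights

By Theorem 2(e), plain runs gain nothing from negative weights in the worst case when variables may be hidden. When all variables are visible they can gain a great deal, and a different algebraic condition applies.

Call a tuple $(x_1,\ldots,x_m;y_1,\ldots,y_q)$ *balanced* if every value occurs at least as often among the $x_i$ as among the $y_j$. A value *survives* if it occurs strictly more often among the $x_i$.

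**Definition 4.** An *$(m,q)$-canceller* of $\Gamma$ is a map that chooses a surviving value in every balanced tuple and has the following property. Whenever a matrix has $m+q$ rows from a relation $R\in\Gamma$ and all its columns are balanced, the values chosen in the columns form a tuple of $R$.

**Theorem 5.** *Let $r\ge1$. Every instance of $\Gamma$ has a plain $r$-run for every penalty vector, with negative entries allowed, if and only if $\Gamma$ has an $(m,q)$-canceller for all positive integers $m,q$ with $m>rq$.*

*Proof.* Suppose the cancellers exist. Consider the linear program in the free variables $\delta,\beta$:
$$\max\{\beta:\ \delta\le p,\ \ \beta\le\delta\cdot s\le r\beta\ \text{ for every solution }s\}.$$
It is feasible and bounded. Take an optimal $\delta$ and let $Z=\{e:\delta_e=p_e\}$. By duality and complementary slackness there are numbers $a_s,b_s\ge0$ such that
$$w=\sum_s(a_s-b_s)s\ge0,\qquad w=0\text{ outside }Z,\qquad \sum_sa_s>r\sum_sb_s.$$
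All these conditions except the last define a rational polyhedral cone, and the last one is open. We may therefore take the $a_s$ and $b_s$ to be integers.

If all $b_s$ are zero, then $Z$ contains every $s$ with $a_s>0$. Otherwise, list each solution $a_s$ times in a first group and $b_s$ times in a second group. Since $w\ge0$, the tuple at each variable is balanced. The canceller produces a solution inside the support of $w$. In both cases $Z$ is feasible, so subtracting $\delta$ is a plain $r$-run of one step.

Conversely, suppose $m>rq$ and there is no $(m,q)$-canceller. Form the instance whose variables are the balanced tuples, with the constraints of Definition 4. Let $C$ consist of the labels whose value does not survive in their tuple. Then $C$ is blocking.

Suppose there is a plain $r$-run for $p=C$. Summing its steps as in Theorem 2 gives a vector $\delta\le p$ that is $r$-effective for $\emptyset$, with a witness $\beta>0$. The $m+q$ coordinate projections are solutions. Let $w$ be the sum of the first $m$ minus the sum of the last $q$. Then $w\ge0$ and $w$ vanishes on $C$, so $\delta\cdot w\le0$. But $\delta\cdot w\ge(m-rq)\beta>0$, a contradiction. ∎

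Theorem 5 concerns the existence of runs. It gives neither a polynomial-time algorithm nor a decision procedure for its condition.

## 7 Maximization

We now regard $p$ as a profit vector. As in [1, 5], a local-ratio algorithm discards labels whose profit is no longer positive. A *state* is a set $P$ of remaining labels that meets some solution. A *packing* is a subset of $P$ contained in a solution. For $0<r\le1$, we call $\delta$ *$r$-effective in state $P$* if it vanishes outside $P$ and, for some $\beta>0$, every maximal packing $X$ satisfies $r\beta\le\delta\cdot X\le\beta$.

We use the following theorem of Gurvich [12] (see also [16]). If every minterm of a non-constant monotone Boolean function meets every maxterm in exactly one variable, then the function has an AND/OR formula in which no variable appears twice.

**Theorem 6.** *If $\kappa(\Gamma)=1$, then every state of every instance has a 1-effective 0/1 vector. If $\kappa(\Gamma)>1$, then for every $0<r\le1$ some state of some instance has no $r$-effective vector, even with negative entries.*

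*Proof.* Let $\kappa(\Gamma)=1$. Feasibility is a monotone Boolean function of the labels. Its minterms are the solutions and its maxterms are the minimal blocking sets. By Lemma 1 it has a formula as above.

A *trace* of a subformula is the intersection of one of its minterms with $P$. For each subformula containing a label of $P$, we construct a set of its labels, inside $P$, that meets each of its maximal traces exactly once.

- For a single label, take that label.
- The maximal traces of a conjunction are the unions of maximal traces of its parts. Take the set constructed for one part that contains a label of $P$.
- The maximal traces of a disjunction are the maximal traces of those parts that contain a label of $P$. Take the union of their sets.

The set constructed for the whole formula is 1-effective.

Now let $\kappa(\Gamma)>1$. Apply Lemma 4 with $k=1$, and take $P=K'$. Since $m\ge2$, the solutions $\sigma_i$ meet $P$. For solutions $s$ and $s'$, the relation $s'\cap K'\supsetneq s\cap K'$ implies $s'\cap K\subsetneq s\cap K$. Hence all the sets $\sigma_i\cap K'$ and $\tau_\ell\cap K'$ are maximal packings. By (1), an $r$-effective vector satisfies
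$$r\beta\le\delta\cdot\tau=\frac mN\,\delta\cdot\sigma\le\frac mN\,\beta.$$
This is impossible for $N>m/r$. ∎

## 8 Examples

**Vertex Cover and Minimum 2SAT.** The majority of $x_0,x_1,x_2$ is a 2-guard for Boolean clauses of length two. A single clause has a minimal blocking set of two labels that lie in one solution. Hence $\kappa=2$, and we recover the ratios of [3] and [13]. The value is 2 even for implications alone, although that problem can be solved exactly.

**Permutation Constraints.** Let $\Gamma$ consist of constraints $y=\pi(x)$ for permutations $\pi$ of $D$. Let $f(x_0,x_1,y)$ be $x_0$ if $x_0\ne y$, and $x_1$ otherwise. This is a 1-guard, so Algorithm LRblock finds an optimal solution.

**Dual Discriminator.** The dual discriminator is the ternary operation that returns the repeated value if there is one, and its first argument otherwise. A relation preserved by it is the conjunction of its projections on at most two coordinates [14]. Each binary projection is, up to lists, a full relation, the graph of a partial bijection, or a relation "$x=a$ or $y=b$" [9, 10].

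Define $f(x_0,x_1,x_2,y)$ as follows. If a value is repeated among the $x_i$, return it. Otherwise return the first $x_i$ that differs from $y$. This operation is conservative and commutes with partial bijections. Among three pairs satisfying "$x=a$ or $y=b$", two satisfy the same alternative, so $f$ preserves this relation as well. Thus $f$ is a 2-guard, and Theorem 1 gives the following.

**Corollary 1.** *For every language preserved by the dual discriminator, Algorithm LRblock is a polynomial-time 2-approximation algorithm, whatever the size of the domain.*

The ratio proved in [10] is $|D|$. The class contains vertex cover, so 2 is optimal for the class under the Unique Games Conjecture [19].

**Hitting Set with Permutations.** Let $0,1\in D$ and $\Delta\ge2$. Allow clauses "$x_1\ne0$ or … or $x_\Delta\ne0$", implications "$x\ne0\Rightarrow y\ne0$", and permutation constraints that fix 0.

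Define $f(x_0,\ldots,x_\Delta,y)$ to be 0 if at most one $x_i$ is non-zero. Otherwise let it be the first non-zero $x_i$ that differs from $y$, or $y$ if there is none. Among $\Delta+1$ tuples satisfying a clause, two are non-zero in the same coordinate, so $f$ preserves the clauses. It also preserves the implications and commutes with the permutations. Hence it is a $\Delta$-guard.

A single clause with lists $\{0,1\}$ shows that $\kappa=\Delta$. For $\Delta\ge3$ this language has no conservative majority polymorphism.

**Minimum $s,t$-cut.** Let $D=\{0,1,2\}$, and let $\Gamma$ consist of the graphs of the monotone maps $\varphi$ and $\psi$ with value tables $(0,0,2)$ and $(0,2,2)$. The constraints $u=\varphi(x)$ and $v=\psi(x)$ describe an arc with $u\le v$, and $x=1$ exactly when this arc is cut.

Consider a path
$$u_0\le u_1\ge u_2\le\cdots\le u_{2n-1}$$
with $u_0=0$ and $u_{2n-1}=2$. The labels $x=1$ on its $n$ forward arcs form a minimal blocking set, and the alternating solution contains all of them. By Lemma 1 we have $\kappa=\infty$, so non-negative weights certify only a linear ratio.

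On the other hand, the least surviving value of a balanced tuple commutes with monotone maps. It is therefore an $(m,q)$-canceller for all $m>q$, and Theorem 5 gives ratio 1. This accounts for the negative weights in the analysis of minimum cut in [5]. By Theorem 2(e), the advantage is lost on projections of instances.
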